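# Without Spare Features, Latent Feature Models Can Need Doubly Exponential Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent feature model explains each observation as the sum of a subset of $K$ feature vectors. The risk guarantee of the Latent Feature Lasso (Yen et al., 2017) compares the estimator with dictionaries of norm at most $R$, and leaves open how large $R$ must be. For all large $K$ and all $0\le s\le K/\log^6K$, we construct a distribution on the unit ball that $K$ features represent exactly, but on which every dictionary with at most $K+s$ features and risk at most $\log^{-7}K$ has norm at least $2^{K/((s+1)\log^3K)}$. With no spare features, this is doubly exponential in a power of the inverse accuracy. The same construction shows that the $K$-th feature alone can lower the optimal risk by $\log^{-7}K$, whereas the $K$-th principal component or cluster center is worth $O(1/K)$. Upper bounds for all distributions on the unit ball match the logarithm of the norm, and the value of the last feature, up to polylogarithmic factors in $K$. No complexity assumption is used.

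## 1. Introduction

In a latent feature model (Griffiths & Ghahramani, 2005), an observation $x$ is approximated by $W^\top z$, where the rows of the dictionary $W$ are features and $z$ is a binary code. One line of work recovers the factors under identifiability conditions (Slawski et al., 2013; Kueng & Tropp, 2019). Yen et al. (2017) also bound the reconstruction risk without a generative model. Their Latent Feature Lasso reaches excess risk $\epsilon$ with order $K/\epsilon$ features (their Theorem 3), and they analyze empirical risk minimization with exactly $K$ features (their Theorem 7).

Both results require a benchmark with $\|W\|_F\le R$. The bounds of Maurer & Pontil (2010) for general coding schemes have a similar requirement. For $K$-means and PCA such a constraint costs nothing, since centers and principal directions lie in the unit ball. Latent features, however, can cancel, so bounded data do not force a bounded dictionary.

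One might hope that cancellation matters only for exact representation, as it does for halfspaces under the uniform distribution. An exact representation of a halfspace in $K$ variables can need weights $2^{\Omega(K\log K)}$ (Håstad, 1994). An $\epsilon$-approximation needs only weights $\sqrt K\,(1/\epsilon)^{O(\log^2(1/\epsilon))}$ (De et al., 2014). An analogous theorem for latent features would make $R$ a mild parameter.

In this paper we show that no such theorem holds. Our contributions, for data in the unit ball, are as follows.

- **Norm against spare features.** At risk $\log^{-7}K$ and with $s\le K/\log^6K$ spare features, the worst-case value of $\log R$ is $K/(s+1)$, up to polylogarithmic factors in $K$.
- **Norm against accuracy.** With no spare features, the best bound of the form $R\le K^{E(\epsilon)}$ has $E(\epsilon)=\exp(\epsilon^{-\Theta(1)})$.
- **The last feature.** The largest possible gain from the $K$-th feature is $(\log K)^{-\Theta(1)}$.

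The closest earlier work we know concerns ill-conditioned binary matrices (Alon & Vu, 1997) and trade-offs between size and weight in threshold circuits (Goldmann et al., 1992). Ill-conditioning alone gives no risk bound, because a competing dictionary may choose entirely different codes. In particular, it may discard a small fraction of the features and use the freed ones to re-encode the ill-conditioned directions. We prevent this with a cascade of ever smaller layers of checks, an architecture borrowed from the codes of Spielman (1996).

## 2. Problem Setup

Let $x$ be a random vector in $\mathbb R^D$ with $\|x\|\le1$. For $W\in\mathbb R^{T\times D}$, define

$$r(W)=\mathbb E\min_{z\in\{0,1\}^T}\tfrac12\|x-W^\top z\|^2,\qquad r_K=\inf_{W\in\mathbb R^{K\times D}}r(W).\tag{1}$$

Logarithms are to base 2, and entropies are in nats. The norm $\|\cdot\|$ is the Euclidean or operator norm. Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $K\to\infty$, uniformly in all other quantities.

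## 3. A Cascade of Latent Features

Fix a large $K$ and an integer $0\le s\le K/\log^6K$. Set

$$n=\lceil\log K\rceil,\qquad \kappa=\lceil\log n\rceil,\qquad g=2\kappa n,\qquad \Lambda=\kappa^2n .$$

The factor $\kappa$ serves to absorb constants. We build a random vector $\sigma\in\{\pm1\}^K$ by slightly perturbing a uniform vector $b\in\{\pm1\}^K$.

### 3.1. Chains

A *chain* of length $\ell$ with target $t\in\mathbb R$ consists of $\ell$ blocks of $g$ signs, generated with fresh randomness as follows.

1. Draw $b^1,\dots,b^\ell$ uniformly from $\{\pm1\}^g$. Let $B_i$ be the sum of the entries of $b^i$, and let $B_0=0$.
2. Round $t$ randomly to $\bar t\in\{\lfloor t\rfloor,\lceil t\rceil\}$ with mean $t$. Draw $Q$ uniformly from $\{0,\dots,2^\ell-1\}$ and set $Q'=(Q+\bar t)\bmod 2^\ell$. Let $Q_i,Q_i'$ be the binary digits of weight $2^{\ell-i}$.
3. Let $\Delta_i=Q_i-Q_i'-B_{i-1}$. Obtain $\sigma^i$ from $b^i$ by flipping $|\Delta_i|$ entries, chosen uniformly among those of sign opposite to $\Delta_i$. If there are too few, flip all of them.

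Let $S_i$ be the sum of the entries of $\sigma^i$. The *output* of the chain is

$$y=\sum_{i=1}^\ell2^{\ell-i}S_i+2t.\tag{2}$$

The chain *succeeds* if $Q'=Q+\bar t$ and all $|B_i|\le g/4$. In that case there are enough entries to flip, and the sum telescopes:

$$S_i=B_i-2B_{i-1}+2(Q_i-Q_i'),\qquad y=B_\ell+2(t-\bar t).\tag{3}$$

Thus $|y|\le g$, although the coefficients in (2) are exponentially large.

### 3.2. Levels

Level 0 has $J_0=\kappa n(s+1)$ chains, with target 0 and length $\ell_0=\lfloor K/(2gJ_0)\rfloor$. These chains carry the large weights.

Let $2^{m-1}$ be the largest power of two not exceeding $K/n^3$. For $h=1,\dots,m$, level $h$ has $J_h=2^{m-h}$ chains of length $h\Lambda$. These levels use at most $4g\Lambda J_1\le K/2$ signs. We add *free signs* $\sigma_k=b_k$ to level 0 to bring the total to $K$. Let $K_h$ be the number of signs in level $h$.

Fix $\chi\in\{\pm1\}^K$ summing to zero on every block. The levels are generated in order, and the vector of targets of level $h\ge1$ is

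$$G_hA_h(\sigma+\chi)_{<h},\qquad G_h=2^{h\Lambda}/K^5 .$$

The subscript $<h$ selects the earlier levels. The matrix $A_h$ is fixed, satisfies $\|A_h\|_F\le2K$, and is chosen in Lemma 1. By (2), the vector of outputs of level $h$ is $y_{(h)}=L_h(\sigma+\chi)$ for a linear map $L_h$.

### 3.3. The Observation

Let $\Omega_0$ be the event that all chains succeed. Outside $\Omega_0$ set $x=0$. On $\Omega_0$ set

$$x=\frac13\left(\frac{x_{(0)}}{\sqrt{m+1}},\dots,\frac{x_{(m)}}{\sqrt{m+1}},\ \frac{y_{(0)}}{g\sqrt{J_0}}\right),\qquad x_{(h)}=\frac{\big((\sigma+\chi)_{(h)},\ y_{(h)}/\sqrt g\big)}{\sqrt{K_h}}.\tag{4}$$

Then $\|x\|\le1$ and $D\le2K$. On $\Omega_0$, the vector $x$ is linear in the bits $z_k=(1+\chi_k\sigma_k)/2$, because $\sigma_k+\chi_k=2\chi_kz_k$. Outside $\Omega_0$ the zero code is exact. Hence $r_K=0$.

## 4. Analysis

All theorems are proved in the Appendix.

### 4.1. Lower Bound on the Norm

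**Theorem 1.** *Let $K$ be sufficiently large and $0\le s\le K/\log^6K$. The distribution (4) has $r_K=0$, and every $W$ with at most $K+s$ rows and $r(W)\le\log^{-7}K$ satisfies*

$$\log\|W\|_F\ \ge\ \frac{K}{(s+1)\log^3K}.$$

The proof compares the span of the true features with the span of the competitor's features, both viewed as spaces of random variables. Suppose they differ in about $a$ dimensions. An entropy argument shows that the competitor's features then copy the true ones, with $O(a)$ errors per observation on average. A level with slightly more than $a$ chains corrects nearly all of these errors linearly, which reduces the discrepancy to $o(a)$. After iterating, too little freedom remains to produce $y_{(0)}$ with small weights.

**Corollary 1.** *Consider any estimator whose output on $N$ samples satisfies $\|\hat W\|_F\le N^c$, for a constant $c>0$. In the setting of Theorem 1, it can return at most $K+s$ features with risk at most $\log^{-7}K$ only if $N\ge2^{K/(c(s+1)\log^3K)}$.*

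With the tuning in Section 7.4 of Yen et al. (2017), the Latent Feature Lasso satisfies $\|\hat W\|_F\le\sqrt N$. Corollary 1 therefore applies to it even if its convex program is solved exactly. Their Theorem 3 cannot be improved to compete with the unconstrained optimum using both polynomially many samples and $K+K/\log^6K$ features.

Theorem 1 also applies to the constrained minimizer in their Theorem 7. On the distribution with $s=0$, its risk exceeds $\log^{-7}K$ for every sample unless $\log R\ge K/\log^3K$. The factor $\log R$ in that theorem is then nearly linear in $K$.

### 4.2. The Value of the Last Feature

**Theorem 2.** *For all sufficiently large $K$, the distribution (4) with $s=0$ has $r_K=0$ and $r_{K-1}\ge\log^{-7}K$.*

In PCA and $K$-means, one can discard an $\epsilon$ fraction of the components at cost $O(\epsilon)$. For latent features at accuracy below $\log^{-7}K$, it may be impossible to save even one, however the rest are redesigned.

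### 4.3. Upper Bounds

**Theorem 3.** *Consider any distribution on the unit ball, $K\ge2$ and $\epsilon\in(0,1/2)$. Let $L=\lceil\log(1/\epsilon)\rceil+3$ and $M=(2L+2)^{\lceil1/\epsilon\rceil}$.*

*(a) For every integer $s\ge0$, some $W$ with at most $K+s$ rows has $r(W)\le r_K+\epsilon$ and*
$$\|W\|_F\le2K^{1+\min\{KL/(s+1),\,M\}}+10/\sqrt\epsilon .$$

*(b) If $K\ge M$, then $r_{K-1}\le r_K+\epsilon$. In particular, $r_{K-1}-r_K=O(\log\log\log K/\log K)$ for large $K$.*

Part (a) shows that Theorem 1 is tight within a factor $O(\log^4K\log\log K)$. Taking $s=0$ and $\log K=\lfloor\epsilon^{-1/7}\rfloor$ in Theorem 1, and comparing with part (a), gives the doubly exponential dependence.

**Corollary 2.** *Let $E(\epsilon)$ be the least exponent such that, for every $K\ge2$ and every distribution on the unit ball, some $K$-row dictionary of norm at most $K^{E(\epsilon)}$ has risk at most $r_K+\epsilon$. As $\epsilon\to0$,*

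$$\Omega(\epsilon^{-1/7})\le\log E(\epsilon)\le O\big(\epsilon^{-1}\log\log(1/\epsilon)\big).$$

Table 1: Worst-case behavior with $K$ components, for data in the unit ball.

| Model | Norm bound needed for excess risk $\epsilon$ | Gain from the $K$-th component |
|---|---|---|
| PCA, $K$-means | at most $\sqrt K$ | $O(1/K)$ |
| Latent features | $K^{\exp(\epsilon^{-\Theta(1)})}$, as in Corollary 2 | $(\log K)^{-\Theta(1)}$ |

## 5. Conclusion

The norm constraint in risk bounds for latent feature models restricts the benchmark in an essential way. With polynomially bounded weights, competing with the best $K$ features requires a nearly linear number of spare features in the worst case, whatever the running time. Our example is asymptotic and says nothing about typical data. The sharp exponents, including the gap between $\epsilon^{-1/7}$ and $\epsilon^{-1}$, remain open.

## 6. Appendix

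We use two published facts about a uniform $b\in\{\pm1\}^K$.

**Fact 1** (Friedgut et al., 2002, applied to $\operatorname{sign}\varphi$). Every affine function $\varphi(b)$ is within squared $L^2$ distance $O(\mathbb E(|\varphi|-1)^2)$ of one of the functions $\pm1,\pm b_k$.

**Fact 2** (Talagrand's inequality; see Ledoux, 1997). If $\varphi$ is convex and $\gamma$-Lipschitz on $\mathbb R^K$, then $\mathbb Ee^{u(\varphi(b)-\mathbb E\varphi(b))}\le e^{O(u^2\gamma^2)}$ for all $u\ge0$.

### 6.1. Properties of the Construction

**Lemma 1.** *Each $A_h$ can be chosen with $\|A_h\|_F\le2K$ so that the following holds. Let $q\le J_h/4$, and let $v_1,\dots,v_q\in\{0,\pm1\}^K$ each have at most $J_h/(4n)$ nonzero entries. Let $E$ have columns $(v_i)_{<h}$ and let $Y$ have columns $L_hv_i$. Then some matrix $X$ satisfies*

$$\|X\|\le2^{\Lambda/2}/G_h,\qquad \operatorname{rank}(E-XY)\le8q/\Lambda .$$

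*Proof.* Drop the index $h$, let $A$ have independent standard Gaussian entries, and fix a tuple with $q\ge1$. Then $Y=2GAE+C$, where $C$ does not depend on $A$.

Let $r=\operatorname{rank}E$, let $F$ have orthonormal columns spanning the range of $E$, and let $\Pi$ project onto the orthogonal complement of $C(\ker E)$. Since $\Pi C$ vanishes on $\ker E$, we can write

$$\Pi Y=2G\,MF^\top E,$$

where $M$ is $\Pi AF$ plus a fixed matrix. The $r$ columns of $M$ are independent shifted standard Gaussians in the range of $\Pi$, which has dimension at least $J-q+r$.

Put $\vartheta=2^{-\Lambda/2}$ and $k=\lceil8q/\Lambda\rceil$. If fewer than $k$ singular values of $M$ are below $\vartheta$, take $X=FM^\dagger\Pi/(2G)$, where $M^\dagger$ inverts the other singular values.

Otherwise $\|Mv\|\le\vartheta\|v\|$ on a $k$-dimensional subspace. By choosing a minor of largest absolute value, we obtain a basis of this subspace that is the identity on some $k$ coordinates and has all entries in $[-1,1]$. Hence some $k$ columns of $M$ each lie within $\vartheta\sqrt K$ of the span of the remaining $r-k$. That span has codimension at least $J/2$ in the range of $\Pi$. Conditioning on it and bounding the Gaussian density, this event has probability at most

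$$\big(K(\vartheta\sqrt K)^{J/2}\big)^k\le2^{-\Lambda kJ/8}\le2^{-qJ}.$$

There are at most $(2K+1)^{qJ/(4n)}\le2^{qJ/2}$ tuples of length $q$. Since $q\ge1$ forces $J\ge4$, the total failure probability is at most $\sum_{q\ge1}2^{-qJ/2}\le1/3$. Finally, $\Pr(\|A\|_F>2K)\le1/4$ by Markov's inequality. ∎

Let $V=\operatorname{span}(1,\sigma_1,\dots,\sigma_K)$. Let $\zeta\in\mathbb R^K$ list:

- the free signs;
- for each block, its *contrasts*, meaning its coordinates in an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^g$;
- for each chain, the variables $S_2/\sqrt g,\dots,S_\ell/\sqrt g$ and $y/\sqrt g$.

Solving (2) for $S_1$, level by level, shows that $(1,\zeta)$ spans $V$.

**Lemma 2.** *We have $\Pr(\Omega_0)\ge1-2/K$ and $\Pr(\sigma_k\ne b_k)=o(1)$. There is a matrix $\Psi$ with singular values in $[1/2,3]$ such that, with $\xi=\Psi^{-1}\zeta$, every $\alpha\in\mathbb R^K$ satisfies*

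$$\mathbb E\big[\langle\alpha,\xi-b\rangle^2\mathbf 1_{\Omega_0}\big]=o(\|\alpha\|^2),\tag{5}$$
$$\mathbb E\big[e^{\langle\alpha,\sigma\rangle}\mathbf 1_{\Omega_0}\big]\le e^{O(\|\alpha\|^2)}.\tag{6}$$

*Proof.* Hoeffding's inequality gives $\Pr(|B_i|>g/4)\le2e^{-g/32}\le K^{-2}$. Every target satisfies $|t|\le4\cdot2^\ell K^{-7/2}$, so $\Pr(Q'\ne Q+\bar t)\le K^{-2}$. A union bound proves the first claim. By symmetry within a block, $\Pr(\sigma_k\neq b_k)\le\mathbb E|\Delta_i|/g=O(g^{-1/2})$.

Let $\Psi b$ list the free signs, the contrasts of $b$, and, for each chain,
$$(B_2-2B_1,\ \dots,\ B_\ell-2B_{\ell-1},\ B_\ell)/\sqrt g .$$
After its last coordinate is multiplied by $-2$, this map on $(B_i/\sqrt g)_i$ is a shift minus $2I$. This gives the bounds on the singular values.

Reveal the chains in order. Within a chain, first reveal $\bar t,Q,B_1,\dots,B_\ell$, and then the pairs $(b^i,\sigma^i)$ one at a time. The conditional law of each pair is invariant under permutations of its $g$ positions. By (3), on $\Omega_0$ the vector $\zeta-\Psi b$ consists of three groups.

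- *The contrasts of $\sigma^i-b^i$.* They are conditionally centered and isotropic, with squared norm at most $4|\Delta_i|$ per block. Their joint second-moment matrix thus has norm $O(g^{-1/2})$.
- *The terms $2(Q_i-Q'_i)/\sqrt g$.* Each $Q'$ is uniform given the earlier chains. So the digits of all the $Q'$ are independent fair bits, as are those of all the $Q$. By the triangle inequality, this group has second-moment norm $O(1/g)$.
- *The terms $2(t-\bar t)/\sqrt g$.* These are martingale differences bounded by $2/\sqrt g$.

This proves (5).

For (6), split $\alpha$ on each block into its mean and a part $\alpha^\perp$ with zero sum. Conditionally, $\sigma^i$ is uniform among sign vectors with a given sum. Expose its entries in order of decreasing $|\alpha^\perp_k|$. The Doob martingale of $\langle\alpha^\perp,\sigma^i\rangle$ starts at zero and has increments at most $4|\alpha^\perp_k|$, so Azuma's bound applies to the sum over all blocks. By (3), on $\Omega_0$ the rest of $\langle\alpha,\sigma\rangle$ is a sum of three centered linear forms: one in $b$, one in the digits of the $Q$, and one in the digits of the $Q'$. Each has coefficient norm $O(\|\alpha\|)$. Hölder's inequality combines the four terms. ∎

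Call an event $\Omega\subseteq\Omega_0$ *large* if $\Pr(\Omega)\ge1-\kappa^{-1/2}$. Once $\Omega$ is specified, expectations $\mathbb E_\Omega$, entropies $H$, distances and orthogonal projections $P_{\mathcal S}$ all refer to the law conditioned on $\Omega$. Part (b) below is the standard information bound on selection bias (see Russo & Zou, 2016).

**Lemma 3.** *Let $\Omega$ be large and let $\theta$ be a random variable.*

*(a) If $v=c+\langle\alpha,\xi\rangle$ with $c^2+\|\alpha\|^2=1$, then $\mathbb E_\Omega v^2=1+o(1)$. For every event $\Gamma$, $\mathbb E_\Omega[v^2\mathbf 1_\Gamma]\le\sqrt{3\Pr_\Omega(\Gamma)}+o(1)$.*

*(b) Suppose that for each value $\vartheta$ of $\theta$, a random variable $\varphi_\vartheta$ satisfies $\mathbb E[e^{u\varphi_\vartheta}\mathbf 1_{\Omega_0}]\le e^{u^2\gamma_\vartheta^2/2}$ for all $u\ge0$. Then $\mathbb E_\Omega\varphi_\theta\le\sqrt{2(H(\theta)+1)\,\mathbb E_\Omega\gamma_\theta^2}$.*

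*(c) If $\mathcal S$ is a linear space of functions of $\theta$, then $\operatorname{tr}(P_{\mathcal S}P_V)\le8H(\theta)+10+o(\dim\mathcal S)$.*

*(d) Let $v$ be a random vector with $\mathbb E_\Omega\|v\|^2=\mu$. Let $\Pi$ project onto the eigenvectors of $\mathbb E_\Omega vv^\top$ with eigenvalue above $\lambda\ge1$. Some random vector $v'$ in the range of $\Pi$ has $\mathbb E_\Omega\|v'-\Pi v\|^2\le\mu/\lambda$ and $H(v')\le3\mu/\sqrt\lambda$.*

*Proof.* (a) By (5), $v$ is within $o(1)$ of $c+\langle\alpha,b\rangle$. The unconditional second moment of the latter is 1, and its fourth moment is at most 3. Apply Cauchy–Schwarz on $\Omega^c$ and on $\Gamma\cap\Omega$.

(b) Let $\Gamma=\Omega\cap\{\theta=\vartheta\}$. Jensen's inequality, optimized over $u$, gives $\mathbb E[\varphi_\vartheta\mid\Gamma]\le\gamma_\vartheta\sqrt{2\ln(1/\Pr\Gamma)}$. Average over $\vartheta$ and apply Cauchy–Schwarz.

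(c) Let $\bar b=\mathbb E_\Omega[b\mid\theta]$. Part (b) with $\varphi_\theta=\langle\bar b,b\rangle$ gives $\mathbb E_\Omega\|\bar b\|^2\le2(H(\theta)+1)$. By (a) and (5),
$$\operatorname{tr}(P_{\mathcal S}P_V)\le2+2\sum_k\|P_{\mathcal S}\xi_k\|^2\le2+4\,\mathbb E_\Omega\|\bar b\|^2+o(\dim\mathcal S).$$

(d) Round the coordinates of $\Pi v$ in the eigenbasis to the nearest integers. There are at most $\mu/\lambda$ of them. An integer variable $I$ has $H(I)\le\mathbb E|I|+1$, by comparison with the law proportional to $e^{-|j|}$. A coordinate with eigenvalue $\lambda_i>\lambda$ therefore contributes entropy at most $3\sqrt{\lambda_i}\le3\lambda_i/\sqrt\lambda$. ∎

By (a), on every large event $\dim V=K+1$, and the Gram matrix of $(1,\zeta)$ has eigenvalues between two positive constants.

### 6.2. Proof of Theorem 1

Fix $W$ with $T\le K+s$ rows and $r(W)\le\log^{-7}K$. Let $\hat z$ be an optimal code for $x$, put $f_i=2\hat z_i-1$, and let $U=\operatorname{span}(1,f_1,\dots,f_T)$. For a large event $\Omega$, define the *deficit*

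$$\delta(\Omega)=\operatorname{tr}\big(P_V(I-P_U)\big).$$

Counting dimensions gives

$$\dim U\ge K+1-\delta(\Omega),\qquad\operatorname{tr}\big(P_U(I-P_V)\big)\le\delta(\Omega)+s.\tag{7}$$

The bounds on the Gram matrix, the risk bound and (4) give

$$\delta(\Omega)=O\Big(\sum_k\operatorname{dist}^2(\zeta_k,U)\Big),\qquad\sum_{\zeta_k\text{ in level }h}\operatorname{dist}^2(\zeta_k,U)=O(K_h/n^6).\tag{8}$$

By the last block of (4), the $J_0$ outputs of level 0 contribute only $O(gJ_0/n^7)$ to these sums.

The next lemma says that a small deficit forces the competitor to copy the true features.

**Lemma 4.** *Let $\Omega$ be large and $a\ge\delta(\Omega)+s+1$. There is a random vector $e\in\{0,\pm1\}^K$ with $\mathbb E_\Omega\|e\|_0=O(a)$ such that each coordinate of $\sigma+2e$ is either the constant 1 or $\pm f_i$. No index $i$ is used twice, and all but $O(a)$ indices are used. Moreover, $H(e)=O(na)$.*

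*Proof.* We use two consequences of (7).

(i) If $v$ has coordinates in $U$ and $\|\mathbb E_\Omega vv^\top\|\le\lambda$, then $\sum_k\operatorname{dist}^2(v_k,V)\le\lambda a$. This holds because $\sum_kv_k\otimes v_k\preceq\lambda P_U$.

(ii) If $q$ linearly independent functions in $U$ have joint entropy at most $q/20$, then $q=O(a)$. This follows from Lemma 3(c).

Keep a subset of the $f_i$ that, together with 1, forms a basis of $U$. By (7), it has at least $K-a$ members. Let $p_0=10^{-5}$. Call a member *close* if it differs from one of $\pm1,\pm\sigma_k$ with probability at most $p_0$, and *far* otherwise. For each $k$ for which some member is close to $\pm\sigma_k$, call one such member *matched*. Call the other close members *redundant*.

**Step 1: there are $O(a)$ redundant features.** From each, subtract the corresponding constant or matched feature, with the appropriate sign. The differences are linearly independent, take values in $\{0,\pm2\}$, and are nonzero with probability at most $2p_0$. Each has entropy below $1/20$, so (ii) applies.

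**Step 2: there are $O(a)$ far features.** In this step, $f\in\{\pm1\}^q$ denotes the vector of far features. Let $\beta>0$ be a small constant, chosen below. Until then, implied constants do not depend on $\beta$.

Set $\lambda_1=1/\beta$ and $\lambda_{j+1}=\lambda_j^4$. The matrix $\mathbb E_\Omega ff^\top$ has trace $q$. So for some $\lambda=\lambda_j$ with $j\le\lceil1/\beta\rceil$, its eigenvalues in $(\lambda,\lambda^4]$ sum to at most $\beta q$. We may assume $q\ge\lambda^2a$, since otherwise we are done. Let $\Pi_+$ and $\Pi_-$ be the spectral projections for $(\lambda^4,\infty)$ and $[0,\lambda]$.

Lemma 3(d) approximates $\Pi_+f$ by a vector $\theta_0$, with mean squared error at most $\beta q$ and entropy at most $3q/\lambda^2$. Write the coordinatewise projection of $\Pi_-f$ onto $V$ as $c+M\xi$. By (i), its mean squared error is at most $\lambda a\le\beta q$. By Lemma 3(a),
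$$\|M\|^2\le2\lambda,\qquad\|c\|^2+\|M\|_F^2\le(1+o(1))\,\mathbb E_\Omega\|\Pi_-f\|^2 .$$
Put $\theta=\theta_0+c$, and let $M_i$ be the rows of $M$. Replacing $\xi$ by $b$ using (5), we get

$$\sum_i\rho_i=O(\beta q),\qquad\rho_i:=\mathbb E_\Omega\big(f_i-\theta_i-\langle M_i,b\rangle\big)^2.\tag{9}$$

Let $b'$ be uniform and independent of $\theta$. For fixed $\theta$, the function $b\mapsto\|\theta+Mb\|_1$ is convex and $\sqrt{2\lambda q}$-Lipschitz. Fact 2, Lemma 3(b) and (9) give
$$\mathbb E\|\theta+Mb'\|_1\ge\mathbb E_\Omega\|\theta+Mb\|_1-O\Big(\sqrt{\lambda q\cdot q/\lambda^2}\Big)\ge q-O(\sqrt\beta\,q).$$
The vectors $\theta_0$ and $c$ lie in the orthogonal ranges of $\Pi_+$ and $\Pi_-$, so
$$\mathbb E\|\theta+Mb'\|^2=\mathbb E_\Omega\|\theta_0\|^2+\|c\|^2+\|M\|_F^2\le q+O(\sqrt\beta\,q).$$
Combining the last two displays,

$$\sum_i\omega_i=O(\sqrt\beta\,q),\qquad\omega_i:=\mathbb E\big(|\theta_i+\langle M_i,b'\rangle|-1\big)^2.\tag{10}$$

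We claim that $\Pr_\Omega(f_i\ne\operatorname{sign}\theta_i)=O(\rho_i+\omega_i)$. Apply Fact 1 for each fixed value of $\theta_i$. There are two cases.

- If $\|M_i\|\le1/2$, then $\theta_i+\langle M_i,b'\rangle$ is at distance at least $\|M_i\|$ from each of $\pm1,\pm b'_k$. So $\|M_i\|^2=O(\omega_i)$ and $\mathbb E_\Omega(f_i-\theta_i)^2=O(\rho_i+\omega_i)$, which gives the claim.
- If $\|M_i\|>1/2$, let $u$ be the signed coordinate vector nearest to $M_i$. Then $\mathbb E_\Omega\min\{1/4,\ \theta_i^2+\|M_i-u\|^2\}=O(\omega_i)$. Whenever $f_i\ne\langle u,b\rangle$, one of $|f_i-\theta_i-\langle M_i,b\rangle|$, $|\theta_i|$ and $|\langle M_i-u,b\rangle|$ is at least $1/2$. So this event has probability $O(\rho_i+\omega_i)$. Since $f_i$ is far, Lemma 2 shows that it has probability at least $p_0-o(1)$. Thus $\rho_i+\omega_i$ is bounded below by a constant, and the claim is trivial.

Let $H_2$ be the binary entropy function. By the claim, (9), (10) and concavity,
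$$H(f)\le3q/\lambda^2+qH_2\big(O(\sqrt\beta)\big)\le q/20$$
for a sufficiently small constant $\beta$. Now (ii) gives $q=O(a)$.

**Step 3: the matched features make $O(a)$ errors.** Restrict all vectors to the matched coordinates. Adjust signs so that the matched features are $\sigma+2e$, with $e_k\in\{0,-\sigma_k\}$. Put $\mu=\mathbb E_\Omega\|e\|^2$.

Apply Lemma 3(d) to $e$ with a large constant $\lambda$, obtaining a projection $\Pi$ and an approximation $\theta$. Let $\bar\theta$ be $\theta$ clipped coordinatewise to $[-1,1]$. If $\sigma_k\bar\theta_k>0$, then $|e_k-\bar\theta_k|\ge|\bar\theta_k|$. Therefore
$$\|e-\theta\|^2\ge\|e-\bar\theta\|^2\ge\tfrac12\|\bar\theta\|^2+\tfrac12\sum_k\bar\theta_k|\bar\theta_k|\sigma_k .$$
By (6) and Lemma 3(b), the last sum has expectation at least $-\frac12\mathbb E_\Omega\|\bar\theta\|^2-O(H(\theta)+1)$. Hence $\mathbb E_\Omega\|\bar\theta\|^2\le4\,\mathbb E_\Omega\|e-\theta\|^2+O(H(\theta)+1)$, and
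$$\mu\le10\,\mathbb E_\Omega\|e-\theta\|^2+O(H(\theta)+1)\le20\,\mathbb E_\Omega\|(I-\Pi)e\|^2+O(\mu/\sqrt\lambda+1).$$
For $\lambda$ large enough, this gives $\mu\le40\,\mathbb E_\Omega\|(I-\Pi)e\|^2+O(1)$.

Split each coordinate of $(I-\Pi)e$ into its part in $V$ and its part orthogonal to $V$. Each $e_k$ is nonzero with probability at most $p_0$, so Lemma 3(a) gives $\|P_Ve_k\|^2\le\|e_k\|^2/80$. The parts in $V$ thus contribute at most $\mu/80$.

Modulo $V$, the vector $2(I-\Pi)e$ equals $(I-\Pi)(\sigma+2e)$. This vector has coordinates in $U$, and its second-moment matrix has norm $O(\lambda)$ by (6) and the choice of $\Pi$. By (i), the orthogonal parts contribute $O(a)$. We conclude that $\mu\le\mu/2+O(a)$.

Finally, Steps 1 and 2 leave $O(a)$ unmatched coordinates $k$. On these, set $e_k=(1-\sigma_k)/2$. The number of unused $f_i$ is at most $s+O(a)=O(a)$. Subadditivity and concavity of entropy give $H(e)=O(na)$. ∎

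**Lemma 5.** *Let $\Omega$ be large, and let $a$ be an integer with $\delta(\Omega)+s+1\le a\le K/n^{11/2}$. There is an event $\Omega'\subseteq\Omega$ with $\Pr(\Omega\setminus\Omega')=O(1/(\kappa n))$ such that, if $\Omega'$ is large, then $\delta(\Omega')=o(a)$.*

*Proof.* Let $w=\kappa na$, and choose $h\ge1$ with $4nw\le J_h<8nw$. This is possible because $J_1\ge K/(2n^3)$. Take $e$ from Lemma 4 and put $\eta=L_he$. The vector
$$y_{(h)}+2\eta=L_h(\sigma+2e+\chi)$$
has coordinates in $U$, and $\|y_{(h)}\|\le g\sqrt K=o(K)$.

**Step 1: $\eta$ has few large directions.** Let $\Pi$ project onto the eigenvectors of $\mathbb E_\Omega\eta\eta^\top$ with eigenvalue above $K^2$. Let $\mathcal S=\{\langle\alpha,\eta\rangle:\alpha\in\operatorname{range}\Pi\}$. A unit vector of $\mathcal S$ has $\|\alpha\|\le1/K$, so it lies within $o(1)$ of $U$. By (7),
$$\operatorname{tr}\big(P_{\mathcal S}(I-P_V)\big)\le2a+o(\dim\mathcal S).$$
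Since $\mathcal S$ consists of functions of $e$, Lemma 3(c) gives $\operatorname{rank}\Pi=\dim\mathcal S=O(na)\le w/4$.

Let $\Omega'$ be the part of $\Omega$ on which $\|e\|_0\le w$ and $\|(I-\Pi)\eta\|\le K^2$. Since $\mathbb E_\Omega\|(I-\Pi)\eta\|^2\le K^3$, Markov's inequality gives the stated probability bound.

**Step 2: the values of $e_{<h}$ on $\Omega'$ span fewer than $w$ dimensions.** Otherwise, apply Lemma 1 to $w$ values of $e$ whose parts $e_{<h}$ are linearly independent. Write
$$E=X\Pi Y+(E-XY)+X(I-\Pi)Y .$$
The first two terms have total rank at most $w/2$. The third has norm at most $K^3\|X\|\le K^82^{-\Lambda/2}\le K^{-2}$. As $\|E\|\le K$, the product of the singular values of $E$ is at most $K^{w/2}K^{-w}<1$. This is impossible, because $\det(E^\top E)$ is a positive integer.

**Step 3: linear correction.** On $\Omega'$, the pairs $(e_{<h},\Pi\eta)$ span a space of dimension $q\le2w$. Among them choose a basis of maximum volume, and apply Lemma 1 to corresponding values of $e$. By Cramer's rule, at every point of $\Omega'$ there is $c\in[-1,1]^q$ with $e_{<h}=Ec$ and $\Pi\eta=\Pi Yc$. Hence $\|\eta-Yc\|\le(q+1)K^2\le K^3$, and

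$$\sigma_{<h}=\Big[(\sigma+2e)_{<h}-X(y_{(h)}+2\eta)\Big]-2(E-XY)c+X\big(y_{(h)}+2\eta-2Yc\big).\tag{11}$$

The bracket has coordinates in $U$. The second term lies in a fixed subspace of dimension at most $16w/\Lambda=16a/\kappa$. The third has norm at most $3K^3\|X\|$.

**Step 4: the new deficit.** Now work on $\Omega'$. Let $\zeta'$ list the coordinates of $\zeta$ in levels below $h$, except the outputs of level 0. By (2), $\zeta'$ is $M\sigma_{<h}$ plus a constant, with $\|M\|\le K2^{(h-1)\Lambda}$.

Multiply (11) by $M$. The third term now has norm at most $3K^92^{-\Lambda/2}=o(1)$. Let $\Pi'$ project onto the range of $M(E-XY)$. Then $(I-\Pi')\zeta'$ is within $o(1)$ of a vector with coordinates in $U$. Also $\mathbb E_{\Omega'}\|\Pi'\zeta'\|^2=O(a/\kappa)$, by the bound on the Gram matrix. Thus $\zeta'$ contributes $o(a)$ to the first sum in (8).

The outputs of level 0 contribute $O(gJ_0/n^7)=o(a)$. Levels $h,\dots,m$ contain at most $2J_h\,n\Lambda\,g=O(\kappa^4n^5a)$ signs, so by (8) they contribute $O(\kappa^4a/n)=o(a)$. ∎

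We now establish Theorem 1.

*Proof.* By (8), $\delta(\Omega_0)=O(K/n^6)$. Starting from $\Omega_0$, apply Lemma 5 a total of $n+1$ times, each time with $a=\lceil\delta(\Omega)\rceil+s+1$. The total probability removed is $O(1/\kappa)$, so all the events are large. Each application replaces $a$ by at most $a/2+s+2$, so $a$ stays in the permitted range. After $n$ applications, $a\le2s+5$. The last application gives a large event $\Omega$ with

$$\delta(\Omega)=o(s+1).\tag{12}$$

Apply Lemma 4 on $\Omega$ with $a=2(s+1)$. Let $\theta$ consist of $e$ and the unused $f_i$. Then $H(\theta)=O(n(s+1))=o(J_0)$.

The last block of $W^\top\hat z$, multiplied by $3\sqrt{gJ_0}$, has the form $M\sigma+\varphi(\theta)$, where $M$ is a fixed matrix with $\|M\|\le2\sqrt K\|W\|_F$. Put $v=y_{(0)}/\sqrt g-M\sigma$. The risk bound gives

$$\mathbb E_\Omega\|v-\varphi(\theta)\|^2=O(gJ_0/n^7)=o(J_0).\tag{13}$$

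Expand each $\sigma_k$ in the basis $(1,\zeta)$. We claim that its vector of coefficients on $y_{(0)}/\sqrt g$ has norm at most $2^{1-\ell_0}$. A sign in block $i$ of a chain is $S_i/g$ plus a combination of contrasts, and
$$S_1=2^{1-\ell}y-\sum_{i\ge2}2^{1-i}S_i-2^{2-\ell}t .$$
This proves the claim in level 0. In a later level, $2^{2-\ell}t$ is affine in the earlier signs, with coefficients of $\ell_1$ norm at most $8K^{-7/2}\le1$. The claim follows by induction.

Suppose that $\|W\|_F\le2^{\ell_0}/(8K)$. Then the coefficient matrix of $v$ on $y_{(0)}/\sqrt g$ is within $1/2$ of the identity in operator norm. Hence $\mathbb E_\Omega vv^\top\succeq cI$ for an absolute constant $c>0$.

The coordinates of $v$ therefore span a $J_0$-dimensional subspace $V'$ of $V$. Let $\mathcal S$ be the span of the coordinates of $\varphi(\theta)$. By (13), $\operatorname{tr}(P_{V'}(I-P_{\mathcal S}))=o(J_0)$, and so $\operatorname{tr}(P_{\mathcal S}P_V)\ge(1-o(1))J_0$. But Lemma 3(c) bounds this trace by $o(J_0)$, a contradiction. Therefore
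$$\log\|W\|_F\ge\Big\lfloor\frac{K}{4\kappa^2n^2(s+1)}\Big\rfloor-\log(8K)\ge\frac{K}{(s+1)\log^3K}.\qquad∎$$

### 6.3. Proof of Theorem 2

Take $s=0$, and suppose that $W$ has $K-1$ rows and $r(W)\le\log^{-7}K$. By (12), some large event has $\delta(\Omega)<1$. Then (7) gives $\dim U>K$, although $U$ is spanned by $K$ functions. ∎

### 6.4. Proof of Theorem 3

We first record a form of scalar quantization after a random rotation, a standard device (see, e.g., Suresh et al., 2017).

**Lemma 6.** *Let $v$ be a random vector in the unit ball of a $j$-dimensional subspace. Some dictionary with $jL$ rows in that subspace, and Frobenius norm at most $10/\sqrt\epsilon$, approximates $v$ with mean squared error at most $\epsilon$.*

*Proof.* By averaging over orthonormal bases, some basis has $\sum_i\mathbb Ev_i^4\le3/j$. Let $\gamma=\sqrt{\epsilon/j}$. On each axis use the features $\gamma,2\gamma,\dots,2^{L-2}\gamma$ and $-2^{L-1}\gamma$. Their subset sums come within $\gamma/2$ of every point of $[-3\gamma/\epsilon,3\gamma/\epsilon]$. Encode larger values by zero. The error is at most
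$$j\gamma^2/4+(3/j)\,\epsilon^2/(9\gamma^2)\le\epsilon .$$
The squared norm is at most $j\gamma^24^L/3\le100/\epsilon$. ∎

**Lemma 7.** *Some $W^*$ with $K$ rows attains $r_K$, and for every $j$ its $j$-th singular value is at most $2K^{1/2+K/j}$.*

*Proof.* For any $W$, an optimal code satisfies $\|x-W^\top z\|\le\|x\|$, so $\|W^\top z\|\le2$. Let the rows of $Z$ be a maximal linearly independent set of optimal codes. Replacing $W$ by $Z^+ZW$, where $Z^+$ is the pseudoinverse, preserves all these reconstructions.

The singular values of $Z$ are at most $K$, and their product is at least 1 by integrality. So the $j$-th smallest is at least $K^{-K/j}$. Together with $\|ZW\|\le2\sqrt K$, this gives the stated bounds. The matrices satisfying them form a compact set, so the infimum is attained. ∎

In particular, projecting out the top $j$ right singular vectors of $W^*$ leaves Frobenius norm at most $2K^{1+K/(j+1)}$.

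*With spare features.* Take $j=\lfloor s/L\rfloor$. Project out those $j$ directions, or the whole row space if its dimension is smaller. Encode the corresponding component of $x$ by Lemma 6. This adds at most $s$ rows and $\epsilon/2$ risk, and $K/(j+1)\le KL/(s+1)$.

*Without spare features.* If $K<M$, then $W^*$ itself satisfies the bound involving $M$. Suppose $K\ge M$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbb Exx^\top$, padded with zeros, and let $j_i=\lfloor K/M\rfloor(2L+2)^i$. The eigenvalues sum to at most 1, so some $j=j_i$ with $0\le i<\lceil1/\epsilon\rceil$ has
$$\mu_{j+1}+\dots+\mu_{(2L+2)j}\le\epsilon,\qquad(2L+2)j\le K .$$

Let $F$ be spanned by the top $j$ eigenvectors of $\mathbb Exx^\top$ and the top $j$ right singular vectors of $W^*$. Delete any $2jL+1$ rows of $W^*$, and let $F'$ be the span of their projections onto $F^\perp$. The space $F'$ has dimension at most $(2L+1)j$ and is orthogonal to the top $j$ eigenvectors. Hence the component of $x$ in $F'$ has second moment at most $\epsilon$.

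Project the remaining rows onto $(F+F')^\perp$, and encode the component of $x$ in $F$ by Lemma 6, using at most $2jL$ rows. The deleted rows lie in $F+F'$, so the old codes give the same reconstruction on $(F+F')^\perp$ as before. The new dictionary has at most $K-1$ rows and risk at most $r_K+\epsilon$. Since $K/(j+1)\le M$, it satisfies the norm bound.

This proves (a) and the first claim of (b). The second follows by taking $\epsilon=C\log\log\log K/\log K$ for a large constant $C$. ∎
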